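# The space complexity of symbolic controllers for contracting differential equation specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic controllers carry formal guarantees, but their size is an obstacle to embedded implementation. We determine how much memory a controller needs to make a plant reproduce, with precision $\varepsilon$ and from a whole cube of initial states, the trajectories of a differential equation in dimension $n\ge2$. For this task the integrated design of Pola, Borri and Di Benedetto stores at least $\varepsilon^{-n}$ transitions. We assume that plant and specification are incrementally exponentially stable with fixed constants, and that the plant vector field and its input derivative are Lipschitz. We also assume that the specification is realized by a state feedback, both having $s\ge1$ bounded derivatives. The worst-case number of bits then has exact order $\varepsilon^{-(n-1)/s}$ if $s<n-1$, $\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$ if $s=n-1$, and $\varepsilon^{-n/(s+1)}$ if $s>n-1$. The upper bound is attained by an explicit symbolic controller. The lower bound holds for a single linear plant, for all controllers with bounded sampling time, and for every storage format.

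## 1. Introduction

Finite abstractions turn the control of continuous systems into a problem on graphs. For incrementally stable systems, they can be made approximately bisimilar to the original system with any precision [GP07, PGT08]. Pola, Borri and Di Benedetto [PBD10] used them to enforce a specification that is itself a differential equation. Their algorithm builds the abstractions and the controller $C^{**}$ together. Its space complexity is linear in the size of the state lattice [PBD10, Proposition 6.2], and no system exactly bisimilar to $C^{**}$ has fewer states [PBD10, Theorem 5.4]. Still, at precision $\varepsilon$ in dimension $n$, a table serving all initial states in $[-1,1]^n$ has at least $\varepsilon^{-n}$ entries.

Later work reduced the size of symbolic controllers by exploiting network structure [PPD16], or by storing them as decision diagrams [Gir12, ZVM18] or decision trees [AJJ+20]. The work in [ZVM18] also shows that optimal determinization for decision diagrams is NP-complete. The work in [DG25] bounds from below the number of states of an abstraction of a given system. These results do not determine how many bits are needed when both the controller and its representation can be chosen freely. The best general estimate we know is the classical one: a vector field or feedback with $s$ bounded derivatives can be stored to precision $\varepsilon$ in order $\varepsilon^{-n/s}$ bits, and no fewer [KT59].

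In this paper we show that a controller needs polynomially fewer bits than this, and we find the exact order:

$$
h(\varepsilon)=\begin{cases}
\varepsilon^{-(n-1)/s}, & s<n-1,\\
\varepsilon^{-1}\log^{3/2}(2/\varepsilon), & s=n-1,\\
\varepsilon^{-n/(s+1)}, & s>n-1.
\end{cases}\tag{1.1}
$$

The result, Theorem 6.2, assumes uniform incremental exponential stability, a Lipschitz plant with Lipschitz input derivative, and a specification realized by a feedback, both with $s$ bounded derivatives. For Lipschitz specifications, which is the regularity assumed in [PBD10], the exponent $n$ can thus be lowered to $n-1$ and no further. In the plane there is an unavoidable extra factor $\log^{3/2}(1/\varepsilon)$. For a fixed plant we also obtain a compression result that needs neither plant assumptions nor a realizing feedback (Proposition 4.6).

The saving has a simple origin. The trajectories of a contracting specification form a family with $n-1$ parameters, and integration along them gains one derivative in time. It is therefore cheaper to store the trajectories than the vector field.

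This leads to functions of mixed smoothness. For bivariate functions with a mixed derivative in $L^2$ or $L^\infty$, the order $\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$ is known from the work of Kuelbs and Li, Talagrand, Temlyakov and Belinskii; see [KL93, Tal94, Tem95] and the account in [Tem16]. Our code uses the multilevel discretization customary in that subject. The known lower bounds do not apply directly, because an admissible vector field must have all its derivatives of order $s$ bounded. We obtain ours by combining the Riesz products of [Hal81, Tem95] with a stopping construction in the spirit of [AKT84].

As a by-product, (1.1) is the metric entropy of the corresponding class of flows. Covering numbers of classes of individual ODE solutions were studied in [ZM20], and the evaluation complexity of parametric initial value problems in [DH14]. The Appendix collects the notation.

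## 2. Preliminary Definitions

### 2.1. Control Systems

Fix integers $n\ge2$, $m\ge1$, $s\ge1$ and constants $K\ge1$, $0<\lambda\le1/2$, $L\ge2$, $\bar\tau>0$. All implied constants depend only on these data. Put $d=n-1$, $X_0=[-1,1]^n$ and $U=[-1,1]^m$.

A *plant* $P$ is a system $\dot x=f(x,u)$ on $\mathbb R^n$ with inputs in $U$ and solutions $\xi_{xu}(t)$. A *specification* $Q$ is a system $\dot x=g(x)$ with flow $\Phi_t$. Both have $X_0$ as their set of initial states.

**Definition 2.1.** A pair $(P,Q)$ is *admissible* if the following hold.

- **(A1)** We have $g(0)=0$, the derivatives of $g$ of orders $1,\dots,s$ are bounded by $L$, and $\|\Phi_tx-\Phi_tx'\|\le Ke^{-\lambda t}\|x-x'\|$ for $t\ge0$.
- **(A2)** The maps $f$ and $\partial_uf$ are $L$-Lipschitz, and $\|\xi_{xu}(t)-\xi_{x'u}(t)\|\le Ke^{-\lambda t}\|x-x'\|$ for every input $u$ and $t\ge0$.
- **(A3)** We have $g(x)=f(x,k(x))$ for a map $k:\mathbb R^n\to\frac12U$ with $k(0)=0$, whose derivatives of orders $1,\dots,s$ are bounded by $L$.

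We fix an integer $T$ with $Ke^{-\lambda T}\le1/2$.

### 2.2. Controllers

A *controller* with sampling time $\tau\in(0,\bar\tau]$ is a causal rule that reads the plant state at the instants $j\tau$ and holds an input value until the next instant. It may be nondeterministic, have unlimited memory and use exact measurements. It is *symbolic* if it has finitely many states and input values, and reads the plant state through a lattice quantizer. A *run* is a sequence $x_0,x_1,\dots$ of sampled plant states in closed loop.

**Definition 2.2.** A controller *enforces $Q$ on $P$ with precision $\varepsilon$* if:

1. the closed loop can start from every $x_0\in X_0$ and never blocks;
2. for every run there is $x'\in X_0$ with $\|x_j-\Phi_{j\tau}x'\|\le\varepsilon$ for all $j$.

Condition 2 follows from the approximate simulation required in [PBD10, Problem 3.2]. The controllers of Theorem 4.4 and Proposition 4.5 satisfy it with $x'=x_0$. For them, relating the closed-loop state after $j$ steps to $\Phi_{j\tau}x_0$ gives an $\varepsilon$-approximate simulation.

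We have added two requirements to exclude trivial solutions. All initial states must be served, since otherwise the empty controller would do. The sampling time is bounded, since otherwise the zero input with $\tau\asymp\log(1/\varepsilon)$ would do.

## 3. Problem Statement

**Problem 3.1.** Let $2^{B(\varepsilon)}$ be the least size of a family of controllers such that, for every admissible pair $(P,Q)$, some member enforces $Q$ on $P$ with precision $\varepsilon$. Find the order of $B(\varepsilon)$ as $\varepsilon\to0$.

This formulation is independent of the data structure. Suppose controllers are stored as strings of at most $b$ bits, read by an interpreter with no other information about the instance. Then $b\ge B(\varepsilon)-1$, whether the strings describe tables, decision diagrams, neural networks or programs.

## 4. Symbolic Control Design from Encoded Trajectories

We encode the trajectories of the specification in Section 4.1 and turn the code into a controller in Section 4.2. Section 4.3 gives two variants.

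### 4.1. From the Specification to a Binary Code

**Lemma 4.1.** *Let $0<\varepsilon\le1$. Every function $F(t,y)$ on $[0,1]\times[0,1]^d$ with $\|F\|_{W^{s,\infty}}\le1$ and $\|\partial_tF\|_{W^{s,\infty}}\le1$ can be recovered, with uniform error at most $\varepsilon$, from a self-delimiting code of $O(h(\varepsilon))$ bits.*

*Proof.* It suffices to obtain error $O(\varepsilon)$.

*Decomposition.* On a unit cube, let $\pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $s+1$ in each variable, over the dyadic cubes of side $2^{-j}$. Put $\pi_{-1}=0$ and $\Delta_j=\pi_j-\pi_{j-1}$. For integers $0\le r\le s+1$ we have the standard estimates

$$
\|\Delta_j\varphi\|_\infty\lesssim2^{-rj}\|\varphi\|_{W^{r,\infty}},\qquad
\sum_j4^{rj}\|\Delta_j\varphi\|_2^2\lesssim\|\varphi\|_{W^{r,2}}^2 .
$$

The first follows from Taylor's formula. The second is Bessel's inequality when $r=0$. For $r\ge1$, extend $\varphi$ to the whole space and split it at frequency $2^j$. This gives

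$$
\|\varphi-\pi_j\varphi\|_2^2\lesssim\int\min(1,2^{-j}|\xi|)^{2s+4}|\hat\varphi(\xi)|^2\,d\xi,
$$

and the estimate follows by summing over $j$.

Let $F_{ij}=\Delta_i^t\Delta_j^yF$ and $w=w(i,j)=i+s\max(i,j)$. Apply the estimates in $t$ and in $y$, first with orders $(1,s)$ and then with orders $(s+1,0)$. We obtain

$$
\|F_{ij}\|_\infty\lesssim2^{-w},\qquad \sum_{i,j}4^{w}\|F_{ij}\|_2^2\lesssim1, \tag{4.1}
$$

and $F=\sum F_{ij}$ uniformly. On each of its boxes, expand $F_{ij}$ in rescaled tensor Legendre polynomials of supremum norm one. Block $(i,j)$ then has $N_{ij}\asymp2^{i+dj}$ coefficients $c$, which satisfy $|c|\lesssim2^{-w}$ and $\sum c^2\lesssim N_{ij}\|F_{ij}\|_2^2$.

*Quantization.* Given steps $q_{ij}$, replace each $c$ by $q_{ij}z$, where $z$ is an integer with

$$
|c-q_{ij}z|\le2q_{ij},\qquad |z|\le2|c|/q_{ij}. \tag{4.2}
$$

Such a $z$ is obtained by computing $c/q_{ij}$ to within $1/2$ and truncating towards zero. The total uniform error is $O(\sum q_{ij})$.

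We store an integer vector of length $N$ by listing its nonzero entries and the gaps between them, in self-delimiting binary. Suppose there are $M\ge1$ nonzero entries, and let $S=\sum|z|^p$ for a fixed $p>0$. Then $M\le\min(N,S)$. By concavity of the logarithm, for each fixed $\theta\in(0,1)$ the length of the list is

$$
\lesssim M\log\frac{2N}{M}+M\log\frac{2S}{M}\lesssim N^{1-\theta}S^{\theta}. \tag{4.3}
$$

Put $\Lambda=\log(2/\varepsilon)$. With the steps chosen below, (4.2) forces $z=0$ unless $w\lesssim\Lambda$. The end markers of the lists therefore cost $O(\Lambda^2)=O(h(\varepsilon))$ bits.

*The case $s\ne d$.* Write $h(\varepsilon)=\varepsilon^{-\alpha}$ and $a_{ij}=\alpha w-i-dj$. If $s<d$, then $\alpha>1$ and $a_{ij}\ge(\alpha-1)i$. If $s>d$, then $\alpha<1$, and $a_{ij}$ equals $d(i-j)$ for $j\le i$ and $(1-\alpha)(j-i)$ for $j\ge i$. In both cases $0\le a_{ij}\le\alpha w$. Moreover, for each $\kappa>0$, the sum of $2^{-\kappa a_{ij}}$ over a layer $\{w=r\}$ is bounded independently of $r$.

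Take

$$
\ell=\log(1/\varepsilon),\qquad \kappa=\min\{1/2,\,1/(6\alpha)\},\qquad q_{ij}=\varepsilon\,2^{-\kappa(|w-\ell|+a_{ij})}.
$$

Then $\sum q_{ij}\lesssim\varepsilon$. Apply (4.3) to each block with $\theta=1/2$, using $p=6\alpha$ if $w\ge\ell$ and $p=2\alpha/3$ otherwise. The block costs

$$
\lesssim N_{ij}\,(2^{-w}/q_{ij})^{p/2}\lesssim\varepsilon^{-\alpha}\,2^{-\alpha|w-\ell|/2-a_{ij}/2}
$$

bits. These bounds sum to $O(\varepsilon^{-\alpha})$.

*The case $s=d$.* Now $N_{ij}\lesssim2^w$, and the layer $\{w=r\}$ has at most $2r+1$ blocks. Take

$$
2^\ell=\sqrt\Lambda/\varepsilon,\qquad q_{ij}=(\varepsilon/\Lambda)\,2^{-|w-\ell|/6}.
$$

Again $\sum q_{ij}\lesssim\varepsilon$. Store each layer as one vector, and use $p=2$. By the second estimate in (4.1), layer $r$ has

$$
N\lesssim\Lambda2^\ell(1+|r-\ell|)\,2^{r-\ell},\qquad S\lesssim\Lambda2^\ell\,2^{\ell-r+|r-\ell|/3}.
$$

Apply (4.3) with $\theta=3/4$ if $r\ge\ell$ and $\theta=1/4$ otherwise. The layer costs $O(\Lambda2^\ell(1+|r-\ell|)2^{-|r-\ell|/4})$ bits. The total is $O(\Lambda2^\ell)=O(\varepsilon^{-1}\Lambda^{3/2})$. ∎

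We apply the lemma to the trajectories issuing from the boundary $\partial X_0$, together with the integrated input along them. Define

$$
F(t,y)=\bigl(\Phi_ty,\;W(t,y)\bigr),\qquad W(t,y)=-\int_t^\infty k(\Phi_{t'}y)\,dt',\qquad t\ge0,\ y\in\partial X_0 .
$$

These trajectories cover $X_0\setminus\{0\}$. Indeed, $\|x\|\le Ke^{-\lambda t}\|\Phi_{-t}x\|$, so the backward orbit of any $x\in X_0\setminus\{0\}$ is unbounded and meets $\partial X_0$.

**Proposition 4.2.** *Assume (A1), and let $k(0)=0$ with the derivatives of $k$ of orders $1,\dots,s$ bounded by $L$. For $0<\delta\le1$, a code of $O(h(\delta))$ bits determines a map $\hat F=(\hat\Phi,\hat W)$ with values in $\delta\mathbb Z^{n+m}$ and $\|\hat F-F\|_\infty\le\delta$. It vanishes for $t\ge T_\delta$, where $T_\delta\lesssim\log(2/\delta)$ is an integer.*

*Proof.* The map $G=\Phi_T$ fixes $0$, is $\frac12$-Lipschitz and has bounded derivatives of orders $1,\dots,s$. We claim that its iterates satisfy $\|D^pG^j\|_\infty\lesssim2^{-j}$ for $1\le p\le s$. This is clear for $p=1$. In the chain rule for $D^p(G\circ G^j)$, every term other than $DG\cdot D^pG^j$ contains at least two derivatives of $G^j$ of lower order. Induction on $p$ therefore gives

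$$
\|D^pG^{j+1}\|_\infty\le\tfrac12\|D^pG^j\|_\infty+O(4^{-j}),
$$

which proves the claim.

Identify a face of $X_0$ affinely with $[0,1]^d$, and let $F_j(t,y)=F((j+t)T,y)$ for $t\in[0,1]$. Then

$$
\partial_tF_j(t,y)=T\,(g,k)\bigl(G^j(\Phi_{tT}y)\bigr).
$$

The map $(t,y)\mapsto\Phi_{tT}y$ is bounded in $W^{s,\infty}$, and $(g,k)$ vanishes at $0$. Hence $\|\partial_tF_j\|_{W^{s,\infty}}\lesssim2^{-j}$. Since $F\to0$ as $t\to\infty$, integration from infinity also gives $\|F_j\|_{W^{s,\infty}}\lesssim2^{-j}$.

Replace $F_j$ by zero once this bound is at most $\delta/2$. Encode each component of the other $F_j$, on each face, with error $\delta/2$. By Lemma 4.1 the cost is $O(h(\delta))$ for $j=0$, and the bound decreases geometrically in $j$. Finally, round the decoded values to $\delta\mathbb Z^{n+m}$. ∎

### 4.2. From the Code to the Symbolic Controller

Let $\tau$ be a small power of $1/2$ and let $\delta=\tau^2$. The controller $C_\delta$ is defined as follows.

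- Its states are the pairs $(t,y)$ with $t\in\delta\mathbb Z\cap[0,T_\delta]$ and $y\in\delta\mathbb Z^n\cap\partial X_0$.
- In state $(t,y)$ it applies the input $(\hat W(t+\tau,y)-\hat W(t,y))/\tau$ for time $\tau$, and moves to $(\min\{t+\tau,T_\delta\},y)$.
- It reads the initial plant state $x$ as a nearest point $\bar x\in\delta\mathbb Z^n$. It starts in the first state, in a fixed order, with $\|\hat\Phi(t,y)-\bar x\|\le C_0\delta$.

Such a state exists for a suitable constant $C_0$. If $x=\Phi_ty$ with $t\le T_\delta$, round $t$ and $y$ to the lattices. Otherwise $\|x\|\le\delta$, and any state $(T_\delta,y)$ qualifies.

The inputs of $C_\delta$ are accurate only to order $\sqrt\delta$, but their errors telescope, as in first-order sigma-delta modulation. The next lemma shows that this is enough.

**Lemma 4.3.** *Let $(P,Q)$ be admissible, and let $z(t)=\Phi_{t_0+t}y$ with $t_0\ge0$ and $y\in X_0$. Let $u:[0,T]\to U$ be such that $E(t)=\int_0^t(u-k(z))$ satisfies $\|E\|_\infty\lesssim\delta$ and $\|\dot E\|_\infty\lesssim\sqrt\delta$. Then*

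$$
\Bigl\|z(t)-z(0)-\int_0^tf(z,u)\Bigr\|\lesssim\delta\qquad(0\le t\le T).
$$

*Proof.* Taylor's formula gives $f(z,u)-\dot z=A(t)\dot E+O(\delta)$, where $A(t)=\partial_uf(z,k(z))$. The matrix $A(t)$ is bounded and Lipschitz in $t$, because $\|\dot z\|\le LK$. Integration by parts gives $\int_0^tA\dot E=O(\delta)$. ∎

**Theorem 4.4.** *Let $(P,Q)$ be admissible and let $\delta$ be small enough. Then the inputs of $C_\delta$ lie in $U$, and the closed-loop trajectory from any $x\in X_0$ satisfies $\|x(t)-\Phi_tx\|\lesssim\delta$ for all real $t\ge0$.*

*Proof.* Let $(t_0,y)$ be the initial controller state, $u$ the applied input and $z(t)=\Phi_{t_0+t}y$. Then $\|x-z(0)\|\lesssim\delta$.

On each sampling interval, $u$ differs from the mean of $k(z)$ by at most $2\delta/\tau=2\tau$. Since $k(z)$ is Lipschitz in time, $\|u-k(z)\|\lesssim\tau$. In particular $u\in U$ for small $\tau$. At sampling instants, telescoping gives $\|\int_0^t(u-k(z))\|\le2\delta$. Between them, this integral changes by $O(\tau^2)$. Lemma 4.3 therefore applies on every window $[jT,(j+1)T]$.

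By Gronwall's inequality, the plant solution that starts from $z(jT)$ under the input $u$ stays within $O(\delta)$ of $z$ on that window. Put $e(t)=\|x(t)-z(t)\|$. By (A2),

$$
e((j+1)T)\le\tfrac12e(jT)+O(\delta),\qquad e(t)\le Ke(jT)+O(\delta)\ \text{ on the window}.
$$

Thus $e(t)\lesssim\delta$ for all $t$. Finally, $\|z(t)-\Phi_tx\|\lesssim\delta$ by (A1). ∎

The controller $C_\delta$ depends on the pair only through the code. Taking $\delta$ to be a small constant times $\varepsilon$, we get $B(\varepsilon)\lesssim h(\varepsilon)$.

### 4.3. Memoryless Controllers and General Plants

The controller $C_\delta$ has an internal clock. The same count is attained by static look-up tables on a lattice, which is the feedback scheme considered in [PBD10].

**Proposition 4.5.** *For small $\varepsilon$ there is a family of $2^{O(h(\varepsilon))}$ memoryless symbolic controllers such that, for every admissible pair, one of them enforces $Q$ on $P$ with precision $\varepsilon$.*

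*Proof.* Let $\delta$ be a power of $1/2$. For each code of Proposition 4.2 that occurs, choose one admissible pair with that code, and let $\Phi'$ and $k'$ be its flow and feedback. Use the table of $k'$ on $\delta\mathbb Z^n\cap(K+1)X_0$, rounded to $\delta\mathbb Z^m$, with sampling time $\delta$.

Let $(P,Q)$ be any admissible pair with the same code, and let $z(t)=\Phi_tx$ with $x\in X_0$. If $x\ne0$, write $x=\Phi_{t_0}y$ with $y\in\partial X_0$ and put $z'(t)=\Phi'_{t_0+t}y$. If $x=0$, put $z'=0$. Equality of the codes gives

$$
\|z-z'\|\le2\delta,\qquad\Bigl\|\int_0^t\bigl(k'(z')-k(z)\bigr)\Bigr\|\le4\delta .
$$

Hence $E(t)=\int_0^t(k'(z)-k(z))$ is $O(\delta)$ on $[0,T+1]$. Since $\dot E$ is Lipschitz, a difference quotient of step $\sqrt\delta$ shows that $\dot E=O(\sqrt\delta)$ on $[0,T]$. So Lemma 4.3 applies with $u=k'(z)$.

The table applies the input $k'(x(t))+O(\delta)$. Gronwall's inequality then gives $\|x(t)-\Phi_tx\|\lesssim\delta$ on $[0,T]$. For small $\delta$ the state stays in the domain of the table, and $x(T)\in X_0$ because $\Phi_T(X_0)\subset\frac12X_0$. The argument can therefore be repeated on each window. The errors sum geometrically, since $\Phi_T$ is $\frac12$-Lipschitz. Take $\delta$ to be a small constant times $\varepsilon$. ∎

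If the plant is fixed, (A2) and (A3) are unnecessary and the sampling time need not be small.

**Proposition 4.6.** *Fix any plant $P$, a set $\mathcal Q$ of specifications satisfying (A1), and $0<\varepsilon\le1$. Suppose that each $Q\in\mathcal Q$ is enforced on $P$ with precision $\varepsilon/2$ by some controller $C_Q$. Then $2^{O(h(\varepsilon))}$ of these controllers suffice to enforce every $Q\in\mathcal Q$ with precision $\varepsilon$.*

*Proof.* Apply Proposition 4.2 with $k=0$. Let $\Phi$ and $\Phi'$ have the same code, and let $x=\Phi'_{t_0}y$ with $y\in\partial X_0$. Then

$$
\|\Phi_tx-\Phi'_tx\|\le\|\Phi_t\Phi'_{t_0}y-\Phi_t\Phi_{t_0}y\|+\|\Phi_{t+t_0}y-\Phi'_{t+t_0}y\|\le2(K+1)\delta. \tag{4.4}
$$

The bound also holds for $x=0$. Take $\delta=\varepsilon/(4K+4)$ and keep one controller for each code. ∎

In particular, this applies to the controllers $C^{**}$ of [PBD10] whenever they serve $X_0$.

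## 5. Lower Bounds

We first count primitives of smooth functions, and then embed them in specifications for one linear plant.

### 5.1. Counting Primitives

Let $\mathcal V$ be the set of functions $V(t,y)=\int_0^tv(t',y)\,dt'$, where $v$ vanishes outside $[0,1]\times[0,1]^d$ and $\|v\|_{W^{s,\infty}(\mathbb R^n)}\le1$.

**Lemma 5.1.** *There is $c>0$ such that, for small $\varepsilon$, every cover of $\mathcal V$ by sets of uniform diameter at most $\varepsilon$ has at least $2^{c\,h(\varepsilon)}$ members.*

*Proof.* By scaling, we may use functions $v$ of norm $O(1)$.

If $s<d$, divide $[0,1]^d$ into cubes of side $\rho$. On each cube, either place or omit a smooth bump of height $\rho^s$, multiplied by a fixed nonnegative bump in $t$. The $2^{\rho^{-d}}$ primitives are pairwise $\gtrsim\rho^s$ apart.

If $s>d$, divide $[0,1]^n$ into cubes of side $\rho$, and place or omit a nonnegative bump of height $\rho^s$ on each. Given two different choices, take a column in the $t$ direction where they differ. At the end of the first cube where they differ, the primitives are $\gtrsim\rho^{s+1}$ apart. There are $2^{\rho^{-n}}$ choices.

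This settles both cases. From now on $s=d$.

*Step 1: two auxiliary functions.* Let $\beta\in W^{s,\infty}(\mathbb R)$ be a nonzero spline of degree $s$ with rational knots, support in $[0,1]$ and integral zero. A difference of two translates of a B-spline will do. The functions $\beta,1,t,\dots,t^s$ are linearly independent on $[0,1]$, and remain so after averaging on a fine enough grid. Hence there are a multiple $M$ of $4$ and a step function $\omega$ on $[0,1]$ such that:

- the knots of $\beta$ and $\omega$ lie in $M^{-1}\mathbb Z$, and $|\omega|\le1$;
- $\omega$ is orthogonal to all polynomials of degree at most $s$;
- $\int\beta\omega>0$.

For a large integer $J$ put

$$
\rho_j=M^{-sJ-j},\qquad \ell_j=M^{-s(J-j)},\qquad \nu=\rho_j^s\ell_j=M^{-s(s+1)J}.
$$

At level $j=1,\dots,J$, divide $[0,1]^d$ into cubes $A$ of side $\rho_j$, and $[0,1]$ into intervals $I$ of length $\ell_j$. As $j$ grows, the cubes shrink and the intervals lengthen. Since $s=d$, each box $I\times A$ of level $j$ has volume $\nu$. There are $N=J/\nu$ boxes in all. We call the intervals of length $\ell_0$ *strips*.

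Let $\beta_A$ and $\omega_A$ be the $d$-fold tensor products of $\beta$ and $\omega$, rescaled to $A$. With $c_1=(\int\beta\omega)^d$, we have, for cubes of any levels,

$$
\int\beta_A\omega_{A'}=\begin{cases}c_1|A|,&A=A',\\0,&A\ne A'.\end{cases} \tag{5.1}
$$

Indeed, if $A\subsetneq A'$, then $\omega_{A'}$ is constant on $A$. If $A'\subsetneq A$, then on $A'$ the function $\beta_A$ is a polynomial of degree at most $s$ in each variable.

*Step 2: stopped random sums.* Give the $N$ boxes independent uniform signs $\sigma_{I\times A}$. For $I$ and $A$ of the same level and $t\in I$, write $\sigma_A(t)=\sigma_{I\times A}$. Let

$$
S_j(t,y)=J^{-1/2}\sum_{i\le j}\rho_i^s\sum_{A\text{ of level }i}\sigma_A(t)\beta_A(y),\qquad S_0=0 .
$$

Fix a large constant $R$. A cube $A$ of level $j$ is *bad at time $t$* if $\|D_y^sS_{j-1}(t,\cdot)\|>R$ throughout its interior. Put $\chi_A(t)=0$ if $A$ or a cube containing it is bad at time $t$, and $\chi_A(t)=1$ otherwise. Both $\sigma_A$ and $\chi_A$ are constant on strips.

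Let $\zeta$ be the function obtained by placing on each strip a rescaled copy of a fixed smooth bump. We take the bump with values in $[0,1]$, mean at least $1/2$ and support in the interior. Define

$$
v_\sigma(t,y)=J^{-1/2}\zeta(t)\sum_{j=1}^J\rho_j^s\sum_{A\text{ of level }j}\sigma_A(t)\chi_A(t)\beta_A(y),
$$

and let $V_\sigma$ be its primitive in $t$.

We check that $\|v_\sigma\|_{W^{s,\infty}}\lesssim1$. Inside a cube of level $j$, the function $S_{j-1}(t,\cdot)$ is a polynomial, and $D_y^sS_{j-1}$ oscillates by $O(\sum_{i<j}\rho_j/\rho_i)=O(1)$. If the cube is not bad, it follows that $\|D_y^sS_j\|\le R+O(1)$ on it. Near almost every point, $v_\sigma=\zeta S_j$, where $j$ is the last level whose cube at that point has $\chi_A(t)=1$. So $D_y^sv_\sigma$ is bounded.

The $y$-derivatives of order $p<s$ are $O(\rho_1^{s-p})$, and $\rho_1\le\ell_0$. Each $t$-derivative falls on $\zeta$ and costs a factor $O(1/\ell_0)$. All the remaining derivatives of total order at most $s$ are therefore bounded.

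Let $\mu(\sigma)$ be the measure of the set of $(t,y)$ such that $y$ lies in a cube that is bad at time $t$. For almost every fixed $(t,y)$, the sequence $D_y^sS_j(t,y)$ has $J$ independent centred increments of size $O(J^{-1/2})$. Kolmogorov's maximal inequality, applied to each component, gives $\mathbb E\mu=O(R^{-2})$. Choose $R$ so that $\mathbb E\mu\le1/256$. Then at least half of the sign vectors satisfy $\mu(\sigma)\le1/128$. Call them *good*.

*Step 3: separation.* Let $\sigma$ and $\sigma'$ be good and differ in at least $N/4$ places. We show that $E=V_\sigma-V_{\sigma'}$ satisfies

$$
\|E\|_\infty\ge2^{-13}c_1\nu\sqrt J. \tag{5.2}
$$

Put $e_A=\zeta(\sigma_A\chi_A-\sigma'_A\chi'_A)$, so that $|e_A|\le2$. For an interval $I$, let $\psi_I$ equal $-1$ on its left half and $+1$ on its right half, and let $\varphi_I(t)=\operatorname{dist}(t,\partial I)/|I|\le1/2$. By (5.1) and integration by parts, for $A$ of level $j$ and any $I$,

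$$
\langle E,\psi_I\omega_A\rangle=c_1J^{-1/2}\rho_j^s\,|I|\,|A|\int_Ie_A\varphi_I. \tag{5.3}
$$

Let $\eta=(\sigma-\sigma')/2$, and let $r_j=\sum\eta_{I\times A}\psi_I\omega_A$, summed over the boxes of level $j$. Then $|r_j|\le1$. With $\gamma=1/128$, form the nonnegative Riesz product

$$
\Pi=\prod_{j=1}^J(1+\gamma r_j)=1+\gamma\sum_jr_j+\gamma^2\sum_{i<j}\Pi_{ij},\qquad \Pi_{ij}=r_ir_j\prod_{i<l<j}(1+\gamma r_l).
$$

Consider $I\times A$ with $I$ of level $i$ and $A$ of level $j>i$. There, $r_i$ is a multiple of $\psi_I$, $r_j$ is a multiple of $\omega_A$, and the intermediate factors are constant. Thus $\Pi_{ij}$ equals $\psi_I\omega_A$ times a constant of modulus at most $2^{j-i}$. In particular $\int\Pi=1$, and so $\|E\|_\infty\ge\langle E,\Pi\rangle$.

We estimate the three parts of $\langle E,\Pi\rangle$. The constant term contributes nothing, since $\int\beta=0$.

For the linear terms, on each box we have

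$$
\eta_{I\times A}\,e_A\ge2\zeta\,\eta_{I\times A}^2-(1-\chi_A)-(1-\chi'_A).
$$

The middle half of $I$ is a union of strips on which $\varphi_I\ge1/4$, so $\int_I\zeta\varphi_I\ge|I|/16$. Summing (5.3) over all boxes gives

$$
\sum_j\langle E,r_j\rangle\ge\frac{c_1\nu}{\sqrt J}\Bigl(\frac\nu8\cdot\frac N4-\frac J2\bigl(\mu(\sigma)+\mu(\sigma')\bigr)\Bigr)\ge\frac3{128}\,c_1\nu\sqrt J .
$$

For the remaining terms, use $\rho_j^s\ell_i=\nu M^{-s(j-i)}$, $|\int_Ie_A\varphi_I|\le|I|$ and $M\ge4$. Then (5.3) gives

$$
\sum_{i<j}|\langle E,\Pi_{ij}\rangle|\le\frac{c_1\nu}{\sqrt J}\sum_{i<j}(2M^{-s})^{j-i}\le c_1\nu\sqrt J .
$$

Hence $\langle E,\Pi\rangle\ge\gamma(3/128-\gamma)c_1\nu\sqrt J$, which is (5.2).

*Step 4: counting.* Take the largest $J$ for which the right side of (5.2) exceeds $\varepsilon$. Then $J\asymp\log(1/\varepsilon)$ and $\nu\asymp\varepsilon/\sqrt J$, so $N\asymp\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$. The good vectors whose primitives lie in one set of diameter $\varepsilon$ are contained in a Hamming ball of radius $N/4$. By Hoeffding's inequality, such a ball has at most $2^Ne^{-N/8}$ elements. The cover therefore has at least $\frac12e^{N/8}$ members. ∎

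### 5.2. From Primitives to Specifications

Let $P_0$ be the plant $\dot x=-x+u_1\mathbf e_1$. It satisfies (A2).

**Theorem 5.2.** *There is $c>0$ with the following property for small $\varepsilon$. If a family of controllers contains, for every admissible pair $(P_0,Q)$, one that enforces $Q$ with precision $\varepsilon$, then it has at least $2^{c\,h(\varepsilon)}$ members.*

*Proof.* The map $\Theta(t,y)=e^{-t}(y,1)$ is a diffeomorphism of $\mathbb R\times\mathbb R^d$ onto $\{x_n>0\}$, and sends $[0,1]^n$ into $X_0$. For $V\in\mathcal V$ with $v=\partial_tV$, put

$$
\Psi_t(y)=y+aV(t,y)\mathbf e_1 .
$$

Choose the constant $a>0$ so small that $aV$ is $\frac12$-Lipschitz. Then $(t,y)\mapsto(t,\Psi_ty)$ is a bijection of $\mathbb R^n$ that preserves $[0,1]^n$, and its inverse has bounded derivatives of orders $1,\dots,s$. Define

$$
k_1\bigl(\Theta(t,\Psi_ty)\bigr)=ae^{-t}v(t,y),
$$

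and extend $k_1$ by zero. It is supported in $\Theta([0,1]^n)$, and $\|k_1\|_{W^{s,\infty}}=O(a)$.

Let $Q_V$ be the specification $\dot x=-x+k_1(x)\mathbf e_1$. For small $a$ the map $k_1$ is $\frac12$-Lipschitz, so the flow contracts distances by the factor $e^{-t/2}$ and $(P_0,Q_V)$ is admissible. The curves $t\mapsto\Theta(t,\Psi_ty)$ are trajectories of $Q_V$, and $\Psi_t=\Psi_1$ for $t\ge1$. Therefore

$$
\Phi_{t_*}\Theta(t,y)=\Theta(t+t_*,\Psi_1\Psi_t^{-1}y)\qquad\text{for }(t,y)\in[0,1]^n,\ t_*\ge1. \tag{5.4}
$$

Suppose one controller enforces both $Q_V$ and $Q_{V'}$. It has a sampling instant $t_*\in[1,1+\bar\tau]$. At that instant, a run from $x\in X_0$ is within $2\varepsilon$ of both $\Phi_{t_*}x$ and $\Phi'_{t_*}x$. Hence

$$
\|\Phi_{t_*}x-\Phi'_{t_*}x\|\le4\varepsilon\qquad(x\in X_0). \tag{5.5}
$$

Put $\varepsilon'=4e^{2+\bar\tau}\varepsilon$. By (5.4), the maps $\Psi_1\Psi_t^{-1}$ and $\Psi'_1(\Psi'_t)^{-1}$ differ by at most $\varepsilon'$ on $[0,1]^d$, for each $t\in[0,1]$. Use this at $(0,y)$ and at $(t,\Psi_ty)$ to get

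$$
\|\Psi'_1y-\Psi'_1(\Psi'_t)^{-1}\Psi_ty\|\le2\varepsilon'.
$$

Applying the $3$-Lipschitz map $\Psi'_t(\Psi'_1)^{-1}$ gives $\|\Psi'_ty-\Psi_ty\|\le6\varepsilon'$. Thus $\|V-V'\|_\infty\le6\varepsilon'/a$.

The primitives served by one controller therefore form a set of diameter $O(\varepsilon)$, and Lemma 5.1 applies. ∎

The proof uses only that the runs are determined by the plant and the controller. It therefore also covers closed loops defined by the approximate composition of [PBD10].

## 6. Space Complexity Analysis

A short code saves memory only if it can be produced and used without being expanded. For $C_\delta$ this is the case.

**Proposition 6.1.** *Given oracles for $g$ and $k$, the code of Proposition 4.2 can be written in time polynomial in $1/\delta$, with workspace polynomial in $\log(1/\delta)$. The same bounds hold for the initialization and for each step of $C_\delta$, with read-only access to the code and no oracle.*

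*Proof.* Round the steps $q_{ij}$ down to powers of two, which affects only constants. Only blocks with $w\lesssim\log(1/\delta)$ are stored. So there are polynomially many coefficients, and (4.2) requires each to accuracy $\delta^{O(1)}$. Each coefficient is an integral of a component of $F$ against an explicit piecewise polynomial, and can be computed by a Riemann sum with polynomially many terms. Each value of $F$ can be computed by Euler's method, over a horizon $O(\log(1/\delta))$ and with step $\delta^{O(1)}$. These loops keep a bounded number of $O(\log(1/\delta))$-bit numbers, and the code is written sequentially.

A value of $\hat F$ is found in one pass through the code, by adding the terms whose boxes contain the argument. A step of $C_\delta$ needs two such values. The initialization needs at most one per controller state. ∎

Theorem 4.4, Theorem 5.2 and Propositions 4.5 and 6.1 together solve Problem 3.1.

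**Theorem 6.2.** *For the class of pairs satisfying (A1)–(A3),*

$$
B(\varepsilon)\asymp h(\varepsilon)\qquad(\varepsilon\to0).
$$

*The order is unchanged if the plant is fixed to be $P_0$, or if only memoryless symbolic controllers are allowed. Given oracles for $g$ and $k$, a symbolic controller of precision $\varepsilon$, with memory and with sampling time $\tau\asymp\sqrt\varepsilon$, can be designed and run in $O(h(\varepsilon))$ bits.*

For comparison, if $C^{**}$ serves $X_0$, then balls of radius at most $\varepsilon$ around its states cover $X_0$. It therefore has at least $\varepsilon^{-n}$ states, each with a stored transition.

| $(n,s)$ | Transitions of $C^{**}$ (at least) | Bits to store $g$ or $k$ | Optimal bits for a controller |
|---|---|---|---|
| $(2,1)$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$ |
| $(3,1)$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
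| $(3,2)$ | $\varepsilon^{-3}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$ |
| $(3,3)$ | $\varepsilon^{-3}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/4}$ |

There is no conflict with the minimality theorem of [PBD10]. The controller $C_\delta$ also has many states, but its transitions are computed from a much shorter string.

**Corollary 6.3.** *In the metric $\sup_{t\ge0,\,x\in X_0}\|\Phi_tx-\Phi'_tx\|$, the logarithm of the $\varepsilon$-covering number of the flows satisfying (A1) has order $h(\varepsilon)$.*

*Proof.* The upper bound follows from (4.4). The lower bound follows from the proof of Theorem 5.2, starting at (5.5). ∎

## 7. Example

The following example shows that the gain over $\varepsilon^{-n/s}$ depends on the stability of the specification. Take $m=n$ and the plant $\dot x=-x+u$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1/8]^n$ and supported in $[-1/4,1/4]^n$. Divide $[0,1/8]^n$ into cubes $A$ of side $\rho$. Let $b_A$ be rescaled copies of a smooth bump with values in $[0,1]$, supported in $A$ and equal to $1$ on the concentric cube of half the side. For $\sigma_A\in\{0,1\}$ set

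$$
k(x)=\psi(x)x+\tfrac14\rho^s\sum_A\sigma_Ab_A(x)\mathbf e_1,\qquad g(x)=-x+k(x).
$$

If $L$ is large enough in terms of $n$ and $s$, all our assumptions hold except the stability estimate in (A1).

The centre of $A$ is an equilibrium if $\sigma_A=0$. If $\sigma_A=1$, it is displaced by at least $\rho^s/4$ at every time $t\ge1$. The flows are $e^{Lt}$-Lipschitz. So when $\rho^s$ is a large constant times $\varepsilon$, no controller enforces two of these specifications, and $\gtrsim\varepsilon^{-n/s}$ bits are needed.

## 8. Discussion

Under (A1)–(A3) we have determined, up to constants, the memory needed to enforce a differential equation specification. It equals the metric entropy of the specification flows, which is polynomially smaller than that of their vector fields. For Lipschitz specifications with $n\ge3$, the best possible data structure lowers the exponent of [PBD10] by exactly one.

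The bounds are worst-case and asymptotic in $\varepsilon$, with constants that depend on the dimension. We have not optimized running time. Propositions 4.5 and 4.6 count controllers and do not provide decoders with small workspace. We also leave open the optimal order when the specification satisfies only a non-exponential $\mathcal{KL}$ stability estimate, as [PBD10] allows.

## Appendix: Notation

The symbol $\|\cdot\|$ denotes the maximum norm and the induced norms of multilinear maps. The $L^\infty$ and $L^2$ norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product on $[0,1]^n$. The Sobolev space $W^{r,p}$ consists of the functions whose derivatives of order at most $r$ lie in $L^p$. A bound on the derivative of order $s$ is read as a Lipschitz bound on the derivative of order $s-1$, so $s=1$ means Lipschitz. The first coordinate vector is $\mathbf e_1$, and $|A|$ is the Lebesgue measure of $A$. Logarithms are in base two. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when also $b\lesssim a$.
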